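# TagTrack: Optimal Differentially Private Release of Similarity Scores under Adaptive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retrieval and biometric services return one cosine score per stored record, for a long stream of queries that may depend on earlier answers. The ScoreShield mechanism of Razeghi and Rahimi protects a single such release. It leaves open both the cost of adaptive queries and the identity of the optimal mechanism. We answer both questions. For every privacy level $\varepsilon$, Lipschitz loss and population of embeddings, the optimal risk for a large gallery equals the value of an optimization problem over randomizers of one record. One mechanism, TagTrack, attains this value in every dimension, under pure $\varepsilon$-differential privacy (DP), for $e^{o(n)}$ adaptive queries to $n$ records. No $(\varepsilon,o(1))$-DP mechanism does better, even if it knows the population and the queries in advance. An analogous formula holds for Gram release. In the worst case, the limiting mean squared error of the scores is $(1+o(1))/(2e\varepsilon)$ as $\varepsilon\to\infty$. For $T$ queries and finite $n$, the pure-DP minimax error has order $\min\{1,(1+n^{-1}\log T)/\varepsilon\}$. We also find the $(\varepsilon,\delta)$ rate, up to a factor $\log^{3/2}(2\varepsilon)$.

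## 1 Introduction

A similarity service is built to be queried many times. Retrieval-augmented generation reformulates a question after reading the retrieved passages, and a hill-climbing attacker adjusts a probe after reading its match score. In both cases the next query depends on the previous answers.

Razeghi and Rahimi [1] privatize one score vector, or one cosine Gram matrix, by adding Gaussian noise and projecting onto the feasible set. Repeating their mechanism for $T$ queries multiplies the noise variance by $T$. The standard tools for answering many queries do not apply directly. They need statistics that each record barely affects, whereas a score is determined by a single record. The authors of [1] close with two open problems: handling repeated or adaptive queries, and finding minimax- or instance-optimal mechanisms.

We solve both by separating two tasks. Each record is linked once to a short randomized *tag*, which uses almost all of the privacy budget. A *tracker* then learns, from aggregate statistics alone, which answer suits each tag for the current query. The cost of this second task vanishes as the gallery grows.

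**Main Contributions.**

1. **Exact Instance Optimality under Adaptive Queries:** TagTrack attains the optimal risk for each population up to a vanishing additive term, with no loss of a constant factor (Theorem 3.2). The required gallery size does not depend on the embedding dimension.
2. **A Sharp Worst-Case Constant:** The limiting worst-case mean squared error is $(1+o(1))/(2e\varepsilon)$ (Theorem 3.3). This is $4e$ times smaller than the variance that Gaussian noise needs for one query.
3. **Query Capacity of a Finite Gallery:** We prove upper and lower bounds in $(n,T,\varepsilon,\delta)$, which match up to universal constants under pure DP (Theorem 3.4). The upper bound uses a simple, fast algorithm. The lower bound uses non-adaptive queries.
4. **Exact Instance Optimality for Gram Release:** Every central mechanism is asymptotically matched by randomizing the records independently (Theorem 3.6). The curator is needed only to choose the randomizer and its decoder.

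**Positioning.** To our knowledge, these are the first matching bounds for adaptive per-record score release, and the first instance-optimality results for either regime of [1].

**Notation.** We write $|\cdot|$ for the Euclidean norm and $P_H$ for orthogonal projection onto $H$. Logarithms are natural, and $\log(1/0)=\infty$. The constants $c,C>0$, and those in $O(\cdot)$, are universal and may change between occurrences.

**Related Work.** Perturb-and-project was applied to similarities in [2] and [1]. Adaptive *linear* queries are treated in [5, 6] and, recently, [7]. These are averages or sums over records, so they do not include per-record scores. Individual privacy filters [8, 9] serve many queries by retiring records whose budget is spent, whereas we keep answering for every record. Embeddings can also be privatized once [10, 11], but we show that a one-time release cannot serve all queries in high dimension. Exactly optimal mechanisms are known for a single count [12] and for finite local problems [13].

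*Techniques:* Our tracker grows a subspace as in online PCA [14]. Its pure version uses the subsampling idea of [15], and its Gaussian version uses a description-length argument in the spirit of [16]. The tag construction combines output sampling [17], boosting-based regularity [18], random projection [19] and small synthetic databases [20]. The lower bounds use pinning [21], fingerprinting [22] and record replication [23]. The sharp constant rests on an ellipsoid covering estimate in the style of [24].

## 2 Preliminaries

**Setup.** A gallery $\mathbf E$ has rows $x_1,\dots,x_n\in\mathbb S^{d-1}$ and empirical law $\mu_{\mathbf E}$. Answers lie in a compact set $\mathcal A\subseteq[-1,1]$. A *loss* is a function $\ell:[-1,1]\times\mathcal A\to[0,1]$ that is 1-Lipschitz in each argument. Examples are $(s-a)^2/4$ and, with $\mathcal A=\{0,1\}$, false-accept and false-reject costs that ramp up around a verification threshold.

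In regime (i), an analyst sends queries $q_1,\dots,q_T$ from a public set $\mathcal Q\subseteq\mathbb S^{d-1}$. It receives $a_t\in\mathcal A^n$ before choosing $q_{t+1}$. In regime (ii), the curator publishes a matrix $\widehat S\in\mathcal A^{n\times n}$. The respective losses are

$$\mathsf L_t=\frac1n\sum_i\ell(\langle x_i,q_t\rangle,a_{t,i}),\qquad \mathsf L_{\rm coll}=\frac1{n(n-1)}\sum_{i\ne j}\ell(\langle x_i,x_j\rangle,\widehat S_{ij}).$$

**Differential Privacy.**

**Definition 2.1 (Record-level DP).** A mechanism is $(\varepsilon,\delta)$-DP if $\Pr_{\mathbf E}[O]\le e^\varepsilon\Pr_{\mathbf E'}[O]+\delta$ for every analyst, every set $O$ of complete transcripts, and all galleries $\mathbf E,\mathbf E'$ differing in one row.

**Definition 2.2 (Local channel).** A channel $K:x\mapsto y$ is *$\varepsilon$-local* if it has a density $w(x,y)$ satisfying $\lambda(y)\le w(x,y)\le e^\varepsilon\lambda(y)$ for some measurable function $\lambda$.

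**Lemma 2.3 (Standard tools [4, 25]).**

1. Privacy parameters add under sequential composition. An $(\varepsilon,\delta)$-DP mechanism is $(g\varepsilon,ge^{(g-1)\varepsilon}\delta)$-DP for changes of $g$ rows.
2. Given $N$ candidates and a score of sensitivity $\Delta$, the exponential mechanism is $\varepsilon$-DP. With probability at least $1-e^{-u}$, its output has score within $2\Delta(\log N+u)/\varepsilon$ of the minimum.
3. AboveThreshold compares up to $T$ adaptive queries of sensitivity 1 with a threshold and stops at its first "above" report. It is $\varepsilon$-DP. With probability at least $1-\beta$, all reports are correct up to an additive $8\log(2T/\beta)/\varepsilon$.
4. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=\Delta^2/(2\sigma^2)$.

**Convex Geometry.** For a law $\mu$ on the sphere, put $|q|_\mu=(\mathbb E_\mu\langle x,q\rangle^2)^{1/2}$.

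**Lemma 2.4 (Coverings).** Let $0<\eta<1$.

1. The unit ball and unit sphere of $\mathbb R^k$ have $\eta$-nets of size at most $(1+2/\eta)^k$ [26].
2. The set $\mathcal Q$ has an $\eta$-net of size at most $e^{C/\eta^2}$ for $|\cdot|_\mu$. This is Sudakov's inequality [26], since $\operatorname{tr}\mathbb E_\mu xx^\top=1$.
3. For $R>1$, a ball of radius $R$ in $\mathbb R^k$ is covered by $Ck^3R^k$ unit balls [27].

**Design Objective.** Let $x\sim\mu$ and $y\sim K(\cdot\mid x)$, and let $(x',y')$ be an independent copy. Define

$$\mathsf r^{\rm query}(\mu,K)=\sup_{q\in\mathcal Q}\inf_{a(\cdot)}\mathbb E\,\ell(\langle x,q\rangle,a(y)),\qquad \mathsf r^{\rm coll}(\mu,K)=\inf_{a(\cdot,\cdot)}\mathbb E\,\ell(\langle x,x'\rangle,a(y,y')).$$

Our benchmarks $\mathsf R^{\rm query}_\varepsilon(\mu)$ and $\mathsf R^{\rm coll}_\varepsilon(\mu)$ are the infima of these risks over $\varepsilon$-local $K$. Neither depends on $n$ or $T$.

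**Threat Model.** The analyst is adaptive and computationally unbounded. Our utility bounds hold even if it knows the whole gallery and chooses its queries to maximize the error.

## 3 TagTrack Framework

### 3.1 Adaptive Query-to-Collection Score Release

**Operational Scenario.** A server holds a fixed gallery and must answer all $T$ queries, for all $n$ records, under one privacy budget.

**Subspace Tracking.** A *tracker* maintains a public subspace $H$, initially $\{0\}$. On query $q_t$ it forms $v_t=P_{H^\perp}q_t$. It then either *fires*, adding $v_t$ to $H$, or passes. It never fires when $v_t=0$ or $\dim H=k$. Its residual $\mathsf{res}_t$ is $0$ if it fires and $|\mathbf Ev_t|^2/n$ otherwise.

**Lemma 3.1 (Private tracking).** Let $T\ge2$ and $\tau=\log(2kT)$. For each choice of $\Gamma$ below, there is a tracker with the stated privacy and with $\mathbb E\max_t\mathsf{res}_t\le C(1/k+\Gamma)$:

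- (a) $\varepsilon$-DP, with $\Gamma=k\tau/(n\varepsilon)$;
- (b) $\varepsilon$-DP, with $\Gamma=\tau/(n\varepsilon)+e^{-\varepsilon/2}$;
- (c) $(\varepsilon,\delta)$-DP, with $\Gamma=\log^{3/2}(2k)\sqrt{\tau(\varepsilon+\log(1/\delta))}/(n\varepsilon)$.

The bounds remain valid when the analyst sees other outputs computed from $\mathbf E$, the public history and independent randomness.

*Proof.* See Appendix B. ∎

**DP Mechanism.** Fix an accuracy $\eta\in(0,1/2]$ and put

$$B=\max\{e^\varepsilon,1/\varepsilon,1/\eta\},\qquad e^{\varepsilon_0}=(1-\eta)e^\varepsilon+\eta,\qquad\gamma=\varepsilon-\varepsilon_0.$$

Lemma C.1 supplies a finite, data-independent family $\mathcal K$ of $\varepsilon_0$-local channels from $\mathbb R^m$ to $[M]$. Let $k=\lceil\eta^{-2}\rceil$ and $N=\lceil(k+M)\eta^{-3}\rceil$.

**Algorithm 1 (TagTrack).**

1. Draw a public $m\times d$ matrix $\Phi$ with independent $\mathcal N(0,1/m)$ entries.
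2. Select $K\in\mathcal K$ by the exponential mechanism, with budget $\gamma/3$ and score $\mathsf r^{\rm query}(\mu_{\mathbf E},K\circ\Phi)$.
3. Publish independent tags $y_i\sim K(\cdot\mid\Phi x_i)$.
4. Run tracker (a) or (c), whichever has the smaller $\Gamma$, with budget $\gamma/3$.
5. At the start and after each firing, publish a table $\mathcal D$ of $N$ pairs $(y,z)$, where $y\in[M]$ and $z$ lies in an $\eta$-net of the unit ball of $H$. Select it by the exponential mechanism, with budget $\gamma/(3k+3)$ and score
$$\mathsf{disc}(\mathcal D)=\sup_{\substack{q\in H,\ |q|\le1\\ a\in\mathcal A^M}}\Big|\frac1n\sum_i\ell(\langle x_i,q\rangle,a_{y_i})-\frac1N\sum_{(y,z)\in\mathcal D}\ell(\langle z,q\rangle,a_y)\Big|.$$
6. Once the tracker has processed $q_t$, find $a\in\mathcal A^M$ minimizing $\sum_{(y,z)\in\mathcal D}\ell(\langle z,q_t\rangle,a_y)$. Return $(a_{y_1},\dots,a_{y_n})$.

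**Theorem 3.2 (Instance-optimal adaptive release).** Let $\varepsilon>0$, $0\le\delta\le1/3$, $0<\eta\le1/2$ and $T\ge3$.

(a) Suppose that
$$n\ge B^C\min\big\{\log T,\ \sqrt{\log T\,\log(1/\delta)}\big\}.\tag{1}$$
Then Algorithm 1, run at accuracy $c\eta$, is $(\varepsilon,\delta)$-DP. For every dimension, gallery and analyst,
$$\boxed{\ \mathbb E\max_{t\le T}\mathsf L_t\le\mathsf R^{\rm query}_\varepsilon(\mu_{\mathbf E})+\eta.\ }$$
If the rows are i.i.d. from $\mu$, the same bound holds with $\mu$ in place of $\mu_{\mathbf E}$.

(b) For every $\mu$ there is a fixed list of at most $e^{C/\eta^2}$ queries with the following property. For every $n$ and every $(\varepsilon,\delta)$-DP mechanism, if the rows are i.i.d. from $\mu$, then
$$\boxed{\ \max_t\mathbb E\,\mathsf L_t\ge\mathsf R^{\rm query}_\varepsilon(\mu)-\eta-3\sqrt\delta.\ }$$

*Proof.* See Appendix C. ∎

The mechanism in (b) may be designed for $\mu$ and for the query list. Hence, for fixed $\varepsilon$, the optimal risk converges to $\mathsf R^{\rm query}_\varepsilon(\mu)$ whenever $T\to\infty$, $\log T=o(n)$ and $\delta\to0$. The convergence is uniform over dimensions and populations.

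**Risk Scaling: Gaussian vs. TagTrack Mechanism.** Now take $\mathcal Q=\mathbb S^{d-1}$, $\mathcal A=[-1,1]$ and the error $(s-a)^2$, which is four times an admissible loss. The best answer is a conditional mean, so the benchmark becomes

$$\mathsf R^{\rm query}_\varepsilon(\mu)=\inf_{K\ \varepsilon\text{-local}}\big\|\mathbb E\operatorname{Cov}(x\mid y)\big\|_{\rm op}.$$

**Theorem 3.3 (Worst-case constant).** For squared error, as $\varepsilon\to\infty$,
$$\sup_{d,\mu}\mathsf R^{\rm query}_\varepsilon(\mu)=\frac{1+o(1)}{2e\,\varepsilon}.$$

*Proof.* See Appendix D.1. ∎

For comparison, a score vector has sensitivity 2. At fixed $\delta\in(0,1/2)$, exact Gaussian calibration [3] therefore needs variance $(2+o(1))/\varepsilon$ for one query, and $T$ times as much for $T$ queries with fresh noise.

For finite galleries, define
$$\mathsf{MSE}^\star=\sup_d\ \inf_{(\varepsilon,\delta)\text{-DP mechanisms}}\ \sup_{\mathbf E,\ \text{analyst}}\ \mathbb E\max_{t\le T}\frac1n|a_t-\mathbf Eq_t|^2.$$

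**Algorithm 2 (Fast variant, for $\varepsilon\ge8$).**

1. Let $k=\lfloor\varepsilon/8\rfloor$. Secretly declare each record a *decoy*, independently with probability $p=2e^{-\varepsilon/4}$. Give each decoy a uniform point of the ball of radius 2 in $\mathbb R^k$.
2. Run tracker (b) or (c) with budget $\varepsilon/2$. Let $u_j$ be the unit vector added at its $j$-th firing.
3. At that firing, publish $z_{ij}=\langle x_i,u_j\rangle+U_{ij}$ for each non-decoy, with independent $U_{ij}$ uniform on $[-k^{-1/2},k^{-1/2}]$. For a decoy, let $z_{ij}$ be the $j$-th coordinate of its point.
4. Answer $a_{t,i}=\sum_{j\le\dim H}z_{ij}\langle u_j,q_t\rangle$, clipped to $[-1,1]$.

With tracker (b) and $\varepsilon\le n$, this takes $O(nd)$ operations per query.

**Theorem 3.4 (Minimax rate).** Let $1\le\varepsilon\le n$, $T\ge9\varepsilon$ and $0\le\delta\le(13n)^{-2}$. Put $\Lambda=\min\{\log T,\sqrt{(\varepsilon+\log(1/\delta))\log T}\}$. Then
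$$c\min\Big\{1,\frac1\varepsilon+\frac{\Lambda}{n\varepsilon}\Big\}\le\mathsf{MSE}^\star\le C\min\Big\{1,\frac1\varepsilon+\frac{\Lambda\log^{3/2}(2\varepsilon)}{n\varepsilon}\Big\}.$$
The factor $\log^{3/2}(2\varepsilon)$ can be removed when $\Lambda=\log T$, and in particular when $\delta=0$.

*Proof.* See Appendix D.2. ∎

For large fixed $\varepsilon$, the dependence on $T$ and $\delta$ in (1) is therefore optimal. The proof also shows why the curator must keep consulting the gallery. A one-time release answers any $5^d$ queries, so under pure DP its worst-query error is at least $c$ once $d\ge Cn\varepsilon$.

The term $1/\varepsilon$ comes entirely from attaching scores to identifiers.

**Corollary 3.5 (Scores without identifiers).** Under (1), an $(\varepsilon,\delta)$-DP mechanism releases the empirical distribution of the $n$ scores for each of $T$ adaptive queries, with expected maximal 1-Wasserstein error at most $\eta$.

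*Proof.* See Appendix C.2. ∎

### 3.2 Full Pairwise Score Release

**Operational Scenario.** The curator publishes all pairwise scores once, for tasks such as clustering or deduplication.

**DP Mechanism.** Let $\mathcal A_0\subseteq\mathcal A$ be an $\eta$-net of size $O(1/\eta)$, and draw $\Phi$ as before. Select a channel $K\in\mathcal K$ and a decoder $a\in\mathcal A_0^{M\times M}$ by the exponential mechanism with budget $\gamma$. The score is $\mathbb E\,\ell(\langle x,x'\rangle,a(y,y'))$ under $\mu_{\mathbf E}$ and $K\circ\Phi$. Draw the tags and publish $\widehat S_{ij}=a(y_i,y_j)$.

**Theorem 3.6 (Instance-optimal Gram release).** Let $\varepsilon>0$ and $0<\eta\le1/2$.

(a) If $n\ge B^C$, this mechanism, run at accuracy $c\eta$, is $\varepsilon$-DP and satisfies $\mathbb E\mathsf L_{\rm coll}\le\mathsf R^{\rm coll}_\varepsilon(\mu_{\mathbf E})+\eta$ on every gallery. For rows i.i.d. from $\mu$, the same bound holds with $\mu$.

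(b) If $n\ge e^{C/\eta^3}$ and the rows are i.i.d. from $\mu$, every $(\varepsilon,\delta)$-DP mechanism satisfies $\mathbb E\mathsf L_{\rm coll}\ge\mathsf R^{\rm coll}_\varepsilon(\mu)-\eta-6\sqrt\delta$.

*Proof.* See Appendix E. ∎

For squared error, one may reset the diagonal to one and project onto the correlation matrices, as in [1]. This cannot increase the error, so the optimum is attained by valid cosine Gram matrices.

## 4 Conclusion

For large galleries, the optimal privacy–utility tradeoff of score release is that of randomizing one record once. This holds at every privacy level, in both release regimes, and for any subexponential number of adaptive queries. Composition enters only through an aggregate term, whose order we have determined.

## 5 Limitations and Future Work

The exactly optimal mechanisms search over $\exp(B^C)$ candidates, so only Algorithm 2 is fast. We have not evaluated any of them experimentally. The factor $\log^{3/2}(2\varepsilon)$ in Theorem 3.4 and the exponential gallery size in Theorem 3.6(b) may be removable. Discontinuous losses are not covered. The need for large $\varepsilon$ to release accurate identified scores in the worst case is inherent, by Theorem 3.4.

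## Appendix A: Extended Preliminaries

**Lemma A.1 (Repairing total mass).** Let $\lambda\ge0$ be integrable. There is a nonempty closed convex set $\mathcal P_\lambda$ of probability densities with two properties:

- every channel with rows in $\mathcal P_\lambda$ is $\varepsilon$-local;
- every $w$ with $\lambda\le w\le e^\varepsilon\lambda$ is at $L^1$ distance $|\int w-1|$ from an element of $\mathcal P_\lambda$.

*Proof.* Suppose first that $\int\lambda\le1\le e^\varepsilon\int\lambda$. Let $\mathcal P_\lambda$ consist of all probability densities between $\lambda$ and $e^\varepsilon\lambda$. Move $w$ linearly toward $\lambda$ if $\int w>1$, and toward $e^\varepsilon\lambda$ otherwise, until its mass is one. The change has constant sign, so its norm is $|\int w-1|$.

Otherwise let $\mathcal P_\lambda=\{\lambda/\int\lambda\}$. This density lies below $w$ if $\int\lambda>1$ and above $w$ if $e^\varepsilon\int\lambda<1$, so the distance is the same. If $\int\lambda=0$, any single density works. ∎

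**Lemma A.2 (Removing $\delta$).** Let $z$ take finitely many values, with probabilities $p_z>0$. Let $y$ be the output of an $(\varepsilon,\delta)$-DP channel applied to $z$. Write $\nu$ for the law of $y$ and $w(z,y)=\Pr[z\mid y]/p_z$. There are functions $\lambda(y)\le\widetilde w(z,y)\le e^\varepsilon\lambda(y)$ with
$$\sum_zp_z\int|w-\widetilde w|\,d\nu\le3\sqrt\delta.$$

*Proof.* For $\delta=0$, take $\lambda=\min_zw$. For $\delta>1/4$, take $\widetilde w=\lambda=0$. In the remaining cases, choose a quantile $\lambda(y)$ with
$$p\{z:w(z,y)<\lambda(y)\}\le\sqrt\delta\le p\{z:w(z,y)\le\lambda(y)\},$$
and clip $w$ to $[\lambda,e^\varepsilon\lambda]$.

Since $\sum_zp_zw=1$, we have $\lambda\le2$. Clipping from below therefore costs at most $2\sqrt\delta$. For clipping from above, note that
$$\sqrt\delta\,\big(w(z,y)-e^\varepsilon\lambda(y)\big)_+\le\sum_{z'}p_{z'}\big(w(z,y)-e^\varepsilon w(z',y)\big)_+.$$
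By privacy, the right side has $\nu$-integral at most $\delta$. Clipping from above thus costs at most $\sqrt\delta$. ∎

## Appendix B: Private Subspace Tracking

We prove Lemma 3.1. Let $F$ be the set of firing rounds. The vectors $v_t$, $t\in F$, are orthogonal and have norm at most one. Hence
$$\sum_{t\in F}\langle x,v_t\rangle^2\le1\quad\text{for every unit vector }x.\tag{2}$$
Since $\mathsf{res}_t\le1$, we may discard events of probability at most $1/k$.

**(a)** Run up to $k$ successive copies of AboveThreshold, each with budget $\varepsilon/k$, on the queries $f_t=|\mathbf Ev_t|^2$. These have sensitivity 1. Use the threshold $n/k+2\theta$, where $\theta=8k\log(2Tk^2)/\varepsilon$, and fire on each "above".

Except with probability $1/k$, all reports are correct up to $\theta$. Every firing then has $f_t>n/k$, so by (2) there are fewer than $k$ firings. Every other round has $f_t\le n/k+3\theta$.

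**(b)** Secretly ignore each record, independently with probability $e^{-\varepsilon/2}$. Let $f_t$ be the sum of $\langle x_i,v_t\rangle^2$ over the remaining records. Whenever firing is allowed, fire with probability
$$\pi_t=\min\big\{1,\ \exp\big(\tfrac\varepsilon2(f_t-n/k)-\tau\big)\big\}.$$

*Privacy.* Fix the queries and the set $F$, which together determine all $v_t$. Given the set of ignored records, the probability of $F$ is $\prod_{t\in F}\pi_t\prod_{t\notin F}(1-\pi_t)$, taken over rounds in which firing is allowed.

Including record $i$ can only decrease the second product. By (2), it increases the first by a factor of at most $e^{\varepsilon/2}$. Let $\bar P$ be the probability of $F$ given that $i$ is ignored. Then $\bar P$ does not depend on $x_i$, and the probability of $F$ lies between $e^{-\varepsilon/2}\bar P$ and $e^{\varepsilon/2}\bar P$. This proves $\varepsilon$-DP.

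*Accuracy.* A round with $f_t\le n/k$ fires with probability at most $1/(2kT)$. If no such round fires, (2) gives fewer than $k$ firings. Every passing round then has $f_t<n/k+2\tau/\varepsilon$. The ignored records add at most their fraction of the gallery to each residual, and that fraction has mean $e^{-\varepsilon/2}$.

**(c)** Let $\Sigma=\mathbf E^\top\mathbf E/n$ and set
$$J=1+\lceil\log_9k\rceil,\qquad\rho=\frac{\varepsilon^2}{16(\varepsilon+\log(1/\delta))},\qquad\sigma^2=\frac J{n^2\rho},\qquad\theta=6\sigma\sqrt\tau.$$
Draw hidden matrices $Z_1,\dots,Z_J$ with independent $\mathcal N(0,\sigma^2)$ entries. Whenever firing is allowed, fire if some $j$ satisfies
$$v_t^\top(\Sigma+Z_j)v_t>2/k+2j\theta.\tag{3}$$
The smallest such $j$ is the *level* of the firing. Let $k_j$ count the firings of level $j$.

*Privacy.* The Frobenius sensitivity of $\Sigma$ is $\sqrt2/n$. By Lemma 2.3(4), the tuple $(\Sigma+Z_j)_{j\le J}$ is $(\varepsilon,\delta)$-DP. The tracker only post-processes this tuple.

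*Accuracy.* Call round $t$ *$j$-bad* if $|v_t^\top Z_jv_t|>\theta$. We claim that, except with probability $1/k$, the following holds for every $j$:
$$\text{any set of $j$-bad rounds with pairwise orthogonal }v_t\text{ has at most }k_j/10\text{ elements.}\tag{4}$$

Fix $j$ and condition on all randomness other than $Z_j$, including that of the analyst. For $A\subseteq[T]$, simulate the interaction with the test (3) for index $j$ replaced by the test $t\in A$. This simulation does not use $Z_j$. It reproduces the real interaction when $A$ is the set of level-$j$ firings.

In a fixed simulation, $b$ orthogonal vectors $v_t$ give independent centered Gaussians $v_t^\top Z_jv_t$ of variance at most $\sigma^2$. All $b$ rounds are $j$-bad with probability at most $(2e^{-18\tau})^b$. There are at most $(2T)^{11b}\le e^{11\tau b}$ choices of these rounds and of a set $A$ with $|A|<10b$. Summing over $b\ge1$ and $j\le J$ proves the claim.

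Assume (4). A level-1 firing that is not 1-bad has $v_t^\top\Sigma v_t>2/k$. By (2), there are at most $k/2$ of these, so $k_1\le k/2+k_1/10$.

A firing of level $j+1$ satisfies (3) for $j+1$ but not for $j$. It is therefore $j$-bad or $(j+1)$-bad. This gives $k_{j+1}\le(k_j+k_{j+1})/10$, that is, $k_{j+1}\le k_j/9$.

It follows that $\sum_jk_j\le5k/8$, so the dimension cap is never reached. Also $k_J\le1$, so by (4) no round is $J$-bad. Every passing round thus has $\mathsf{res}_t\le2/k+(2J+1)\theta$, which is the stated bound. ∎

## Appendix C: Supplementary Details for Regime (i): Instance Optimality

Throughout, "polynomial" means at most $B^C$. It suffices to prove upper bounds with $O(\eta)$ in place of $\eta$.

### C.1 A Small Universal Family of Channels

**Lemma C.1.** There are polynomial $m$ and $M$, and a family $\mathcal K$ of $\varepsilon_0$-local channels $\mathbb R^m\to[M]$ with polynomial $\log|\mathcal K|$, such that for every $d$ and $\mu$,
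$$\mathbb E_\Phi\min_{K\in\mathcal K}\mathsf r(\mu,K\circ\Phi)\le\mathsf R_\varepsilon(\mu)+O(\eta).$$
This holds for both the query risk and the Gram risk.

*Proof.* Start with an $\varepsilon$-local channel whose risk is within $\eta$ of the infimum. Changing the law of $(x,y)$ by $\xi$ in total variation changes either risk by at most $2\xi$.

*Step 1: few outputs.* Take the law $\nu$ of $y$ as the base measure. Then $\int w(x,y)\,d\mu(x)=1$, so $\lambda\le1$ and $w\le e^\varepsilon$. Replace $w$ by $(1-\eta)w+\eta$ and $\lambda$ by $(1-\eta)\lambda+\eta$. The channel is now $\varepsilon_0$-local, at a cost of $O(\eta)$.

Let $M=\lceil e^\varepsilon\eta^{-4}\rceil$, draw $y_1,\dots,y_M$ independently from $\nu$, and put $\widetilde K(j\mid x)=w(x,y_j)/M$. Then $\mu(dx)\widetilde K(j\mid x)$ is a probability law for $(x,j)$. The row sums satisfy
$$\mathbb E\Big|\sum_j\widetilde K(j\mid x)-1\Big|\le\sqrt{e^\varepsilon/M}\le\eta.\tag{5}$$

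For a fixed $q$, the optimal loss under this law is
$$\frac1M\sum_j\min_a\int w(x,y_j)\,\ell(\langle x,q\rangle,a)\,d\mu(x).$$
This is an average of independent variables in $[0,1]$, and its mean is the optimal loss before sampling. Apply Hoeffding's inequality over the net of Lemma 2.4(2). The expected maximal deviation on the net is at most $C/(\eta\sqrt M)=O(\eta)$. The Gram risk is likewise an average over pairs $(y_j,y_{j'})$, and its mean exceeds the earlier value by at most $1/M$.

Round each $\lambda(y_j)/M$ down to a multiple $\lambda_j$ of $\eta e^{-\varepsilon}/M$, and clip $\widetilde K(j\mid x)$ at $e^{\varepsilon_0}\lambda_j$. This changes each row by at most $\eta$ in $\ell_1$. Now apply Lemma A.1 at privacy level $\varepsilon_0$. By (5), its expected cost is $O(\eta)$.

For a channel, the optimal loss is 1-Lipschitz in $q$ with respect to $|\cdot|_\mu$, so the bound extends from the net to $\mathcal Q$. Some sample therefore gives a channel $K^*$ with rows in $\mathcal P_\lambda\subset\mathbb R^M$ and risk at most $\mathsf R_\varepsilon(\mu)+O(\eta)$. The vector $\lambda$ takes one of at most $(1+Me^\varepsilon/\eta)^M$ values.

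*Step 2: few directions.* A *test* is a map $g(x)=(\ell(\langle x,q\rangle,a_j))_{j\le M}$ with $q\in\mathbb S^{d-1}$ and $a\in\mathcal A_0^M$. Let $K_0(x)$ be a fixed point of $\mathcal P_\lambda$. As long as some test satisfies $\mathbb E_\mu\langle K_r-K^*,g\rangle>\eta$, set
$$K_{r+1}(x)=\operatorname{proj}_{\mathcal P_\lambda}\big(K_r(x)-\tfrac\eta Mg(x)\big).$$
Since $|g|^2\le M$ and projection is non-expansive, each step decreases $\mathbb E_\mu|K_r-K^*|^2$ by at least $\eta^2/M$. This quantity starts at no more than 2, so the process stops within $R=\lceil2M/\eta^2\rceil$ steps.

On every test, the final channel has loss at most that of $K^*$ plus $\eta$. This bounds its query risk. For the Gram risk, replace the two copies of $K^*$ one at a time, applying the test with $q=x'$ and $a_j=a(j,y')$, and then its symmetric counterpart.

The final channel depends on $x$ only through the scores $\langle x,q_r\rangle$ of the tests used. By non-expansiveness, changing these scores by $\xi$ in $\ell_1$ changes the row by at most $\eta\xi/\sqrt M$ in $\ell_2$, and so by at most $\eta\xi$ in $\ell_1$.

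*Step 3: sketching.* Let $m=R^2$, and let $z_r$ be the point nearest to $\Phi q_r$ in a fixed $(1/R)$-net of $\mathbb S^{m-1}$. Replace $\langle x,q_r\rangle$ by $\langle\Phi x,z_r\rangle$, clipped to $[-1,1]$. For unit vectors $x$ and $q$,
$$\mathbb E(\langle\Phi x,\Phi q\rangle-\langle x,q\rangle)^2\le2/m,\qquad\mathbb E(|\Phi q|-1)^2\le2/m,\qquad\mathbb E|\Phi x|^2=1.$$
Each score thus changes by at most $2\sqrt{2/m}+1/R\le4/R$ in expectation. Each row changes by at most $4\eta$.

The resulting channel on $\mathbb R^m$ has all its rows in $\mathcal P_\lambda$, so it is $\varepsilon_0$-local. It is specified by $\lambda$ and by at most $R$ pairs, each consisting of a net point and a vector in $\mathcal A_0^M$. Let $\mathcal K$ consist of all channels with such a description. ∎

### C.2 Upper Bounds

**Proof of Theorem 3.2(a).** *Privacy.* The score in step 2 has sensitivity $1/n$. So does the score in step 5, because the tags are public by then. Steps 2, 3, 4 and 5 cost $\gamma/3$, $\varepsilon_0$, $\gamma/3$ and $\gamma/3$, which sum to $\varepsilon$.

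Tracker (a) is a sequence of separate runs, with one table between consecutive runs. Tracker (c) post-processes matrices that, for the privacy analysis, may be revealed at the start. In either case sequential composition applies. Step 6 is post-processing.

*Utility.* We have $\gamma\ge\eta(1-e^{-\varepsilon})\ge1/(2B^2)$. Put
$$F(q,a)=\frac1n\sum_i\ell(\langle x_i,q\rangle,a_{y_i}),$$
and let $\bar F$ be its mean over the tags, given $K$ and $\Phi$. Under (1), each of the following quantities has expectation at most $O(\eta)$.

1. $\mathsf r^{\rm query}(\mu_{\mathbf E},K\circ\Phi)-\mathsf R^{\rm query}_\varepsilon(\mu_{\mathbf E})$. This follows from Lemmas C.1 and 2.3(2).
2. $\sup_{q,a}|F-\bar F|$. Apply Hoeffding's inequality over $\mathcal A_0^M$ and the net of Lemma 2.4(2) for $\mu_{\mathbf E}$.
3. $\max_t\sqrt{\mathsf{res}_t}$. This follows from Lemma 3.1 and Jensen's inequality.
4. The largest value of $\mathsf{disc}$ among the published tables.

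For item 4, sample $N$ of the pairs $(y_i,P_Hx_i)$ and round them to the net. Hoeffding's inequality over a net of $(C/\eta)^{k+M}$ pairs $(q,a)$ shows that some table has discrepancy $O(\eta)$. The logarithm of the number of tables is polynomial. Now apply Lemma 2.3(2) with $u=\log((k+1)/\eta)$.

Uniformly in $a$, the table's average loss at $q_t$ differs from $F(q_t,a)$ by at most $\mathsf{disc}+\sqrt{\mathsf{res}_t}$. Therefore
$$\mathsf L_t\le\min_a\bar F(q_t,a)+\sup_{q,a}|F-\bar F|+2\,\mathsf{disc}+2\sqrt{\mathsf{res}_t}.$$
The first term is at most $\mathsf r^{\rm query}(\mu_{\mathbf E},K\circ\Phi)$. Taking the maximum over $t$ and then the expectation proves the bound for a fixed gallery.

For i.i.d. rows, take the channel $K^*$ of Step 1 for $\mu$. For each $j\le M$ and $a\in\mathcal A_0$, symmetrization and the contraction principle [26] give
$$\mathbb E\sup_{|q|\le1}\Big|\int K^*(j\mid x)\,\ell(\langle x,q\rangle,a)\,d(\mu_{\mathbf E}-\mu)\Big|\le C/\sqrt n.$$
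Summing over $j$ and $a$ yields $\mathbb E\,\mathsf R^{\rm query}_\varepsilon(\mu_{\mathbf E})\le\mathsf R^{\rm query}_\varepsilon(\mu)+O(\eta)$. ∎

**Proof of Corollary 3.5.** Omit the tags. Score a table by the supremum, over $q\in H$ with $|q|\le1$, of the Wasserstein distance between its score distribution and the true one. This score has sensitivity $2/n$.

The 1-Lipschitz functions on $[-1,1]$ that vanish at 0 have an $\eta$-net of size $e^{C/\eta}$. The argument of item 4 therefore applies unchanged. Answering with the table's score distribution gives error at most $\mathsf{disc}+\sqrt{\mathsf{res}_t}$. ∎

### C.3 Lower Bound

**Proof of Theorem 3.2(b).** Ask the queries in the net of Lemma 2.4(2). Partition the sphere into finitely many cells of diameter at most $\xi$. Let $I$ be a uniform index, let $z$ be the cell of $x_I$, and let $y$ consist of $I$ and the transcript. Since the rows are independent, the channel $z\mapsto y$ is $(\varepsilon,\delta)$-DP.

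Apply Lemma A.2 and then Lemma A.1. Each costs at most $3\sqrt\delta$ in $L^1$. We obtain an $\varepsilon$-local channel $K$ on the cells, under which the law of $(z,y)$ changes by at most $3\sqrt\delta$ in total variation. Cells of probability zero receive any existing row.

Use the rule $a(y)=a_{t,I}$ for query $q_t$. Under $K$, its loss is at most $\mathbb E\mathsf L_t+3\sqrt\delta+2\xi$. Every $q\in\mathcal Q$ is within $\eta$ of some $q_t$ in $|\cdot|_\mu$. Hence
$$\mathsf R^{\rm query}_\varepsilon(\mu)\le\mathsf r^{\rm query}(\mu,K)\le\max_t\mathbb E\mathsf L_t+\eta+3\sqrt\delta+2\xi.$$
Let $\xi\to0$. ∎

## Appendix D: Supplementary Details for Regime (i): Worst-Case Risk

### D.1 Proof of Theorem 3.3

*Lower bound.* Let $\mu$ be uniform on $\mathbb S^{k-1}$, with $k=\lceil2\varepsilon\rceil$. A ball of radius $r<1$ has $\mu$-measure at most $r^{k-1}$, because surface area is monotone under inclusion of convex bodies. The posterior law of $x$ given $y$ has density at most $e^\varepsilon$ with respect to $\mu$. Thus
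$$\Pr\big[\,|x-\mathbb E[x\mid y]|\le r\,\big]\le e^\varepsilon r^{k-1},$$
which tends to zero for fixed $r<e^{-1/2}$. So $\mathbb E\operatorname{Cov}(x\mid y)$ has trace at least $(1-o(1))/e$. Dividing by $k$ bounds its operator norm from below.

*Upper bound.* The achievable matrices $\mathbb E\operatorname{Cov}(x\mid y)$ form a convex set, since one may choose a channel at random and reveal the choice. By the minimax theorem, it suffices to bound
$$\inf_{K,\ \hat x(\cdot)}\mathbb E\,(x-\hat x(y))^\top A\,(x-\hat x(y))$$
for each fixed $A\succeq0$ of trace one.

Fix $\xi>0$ and let $\alpha=(1+\xi)/(2e\varepsilon)$. Group the eigenvalues $a_j>\alpha$ of $A$ into bands
$$\alpha e^{(b-1)\sqrt\alpha}<a_j\le\alpha e^{b\sqrt\alpha},\qquad1\le b\le G=\lceil\alpha^{-1/2}\log(1/\alpha)\rceil.$$
There are at most $1/\alpha$ such eigenvalues.

Encode $x$ as follows. In band $b$, round its squared norm up to a multiple $r_b^2$ of $\alpha$. By Lemma 2.4(3), quantize that component to within $r_be^{-b\sqrt\alpha/2}$. Replace the coordinates with $a_j\le\alpha$ by zero. The weighted squared error is at most $\alpha(1+G\alpha)=(1+o(1))\alpha$.

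Let $\mathcal C$ be the set of codewords used. Since $\log u\le u/e$,
$$\log|\mathcal C|\le\frac12\sum_{a_j>\alpha}\Big(\log\frac{a_j}\alpha+\sqrt\alpha\Big)+O\Big(G\log\frac1\alpha\Big)\le\frac{1+o(1)}{2e\alpha}=\frac{(1+o(1))\,\varepsilon}{1+\xi}.$$
With probability $|\mathcal C|e^{-\varepsilon}$, output a uniform codeword, and otherwise output the codeword of $x$. This channel is $\varepsilon$-local. The uniform case has bounded weighted error and exponentially small probability. The risk is thus at most $(1+o(1))\alpha$, uniformly in $d$, $\mu$ and $A$. Let $\xi\to0$. ∎

### D.2 Proof of Theorem 3.4

*Upper bound.* Answering zero gives error at most 1, so assume $\varepsilon\ge8$ and use Algorithm 2. For the privacy analysis, pad with $u_j=0$ so that all $k$ coordinates are published.

Fix a deterministic analyst and a transcript. These determine the $u_j$, and the vector $(\langle x_i,u_j\rangle)_j$ lies in the unit ball $\mathbb B^k$. The transcript density is the product of the tracker's factor and one factor for each record. The factor of record $i$ vanishes outside $2\mathbb B^k$. Inside that ball it lies between
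$$\frac p{\operatorname{vol}(2\mathbb B^k)}\qquad\text{and}\qquad\frac p{\operatorname{vol}(2\mathbb B^k)}+\Big(\frac{\sqrt k}2\Big)^k.$$
Since $\operatorname{vol}(\mathbb B^k)\le(2\pi e/k)^{k/2}$, the ratio of these bounds is at most $1+(2\pi e)^{k/2}/p\le e^{\varepsilon/2}$. With tracker (b), the other factor that depends on $x_i$ also changes by at most $e^{\varepsilon/2}$. With tracker (c), reveal its matrices first and use composition. This proves privacy.

For accuracy, let $U$ be the $n\times k$ noise matrix. In every round,
$$\frac1n|a_t-\mathbf Eq_t|^2\le2\,\mathsf{res}_t+\frac2n\|U\|_{\rm op}^2+4\,\frac{\#\text{decoys}}n.$$
We have $\mathbb E\|U\|_{\rm op}^2\le C(n+k)/k$ [26] and $k\le n$. Lemma 3.1(b) and (c) now give the stated upper bounds.

*Lower bound, first term.* Let $k=\lceil8\varepsilon\rceil$. Draw the rows uniformly from $\{\pm k^{-1/2}\}^k$ and query the $k$ basis vectors. Let $\hat x_i$ collect the answers for record $i$.

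By Hoeffding's inequality, an independent row lies within $1/2$ of a given point with probability at most $e^{-3k/8}$. Privacy then gives
$$\Pr[\,|x_i-\hat x_i|\le1/2\,]\le e^{\varepsilon-3k/8}+\delta\le1/2.$$
Averaging over records and queries yields $\mathsf{MSE}^\star\ge1/(8k)$.

*Lower bound, second term.* We may assume $\Lambda\ge Cn$, since otherwise the first term suffices. Then $D=\lfloor\log_5T\rfloor\ge324\varepsilon$. Set
$$g=\min\Big\{n,\ 1+\Big\lfloor\frac{\log(1/\delta)}{2\varepsilon}\Big\rfloor,\ \Big\lfloor\frac D{324\varepsilon}\Big\rfloor\Big\},\qquad b=\min\Big\{\Big\lfloor\frac ng\Big\rfloor,\ \Big\lfloor\frac1{18}\sqrt{\frac D{g\varepsilon}}\Big\rfloor\Big\}.$$
Both are positive integers. Either $g=n$, or $g\varepsilon\ge c\min\{\varepsilon+\log(1/\delta),D\}$. In both cases $bg\ge c\min\{n,\Lambda/\varepsilon\}$. It therefore suffices to rule out an error of at most $bg/(192n)$.

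Draw $\theta$ uniformly from $[-1,1]^D$. Given $\theta$, draw $s_1,\dots,s_b\in\{\pm1\}^D$ independently, each with independent coordinates and mean $\theta$. The gallery contains $g$ copies of each $s_i/\sqrt D$, and its other rows are fixed. Query a $1/2$-net of $\mathbb S^{D-1}$, which has at most $5^D\le T$ points.

For each query, average the answers for the first $bg$ records. Choose $\hat s\in[-1,1]^D$ so that the scores of $\hat s/\sqrt D$ fit these averages best in maximum norm. Let $\bar s$ be the average of the $s_i$. By the net property, $|\hat s-\bar s|/\sqrt D$ is at most four times the largest error of an average. An error bound of $bg/(192n)$ therefore implies $\mathbb E|\hat s-\bar s|^2\le D/12$.

Let $h_j(\theta)=\mathbb E[\hat s_j\mid\theta]$. Differentiating the likelihood gives
$$\mathbb E\Big[\hat s_j\sum_i(s_{ij}-\theta_j)\,\Big|\,\theta\Big]=(1-\theta_j^2)\,\partial_jh_j(\theta).$$
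Put $V_i=\langle\hat s,s_i-\theta\rangle$. Integration by parts and Cauchy–Schwarz yield
$$\sum_i\mathbb EV_i=2\,\mathbb E\langle\theta,\hat s\rangle\ge\frac{2D}3-2\sqrt{\frac D3\cdot\frac D{12}}=\frac D3.\tag{6}$$

Suppose $s_i$ is replaced in the gallery by an independent copy. Then Hoeffding's inequality gives $\Pr[V_i>u]\le e^{-u^2/(2D)}$. By group privacy, the original experiment satisfies
$$\Pr[V_i>u]\le e^{g\varepsilon-u^2/(2D)}+g\sqrt\delta,$$
where we used $(g-1)\varepsilon\le\frac12\log(1/\delta)$. Since $V_i\le2D$, integration gives $\mathbb EV_i\le3\sqrt{Dg\varepsilon}+2Dg\sqrt\delta$. Therefore
$$\sum_i\mathbb EV_i\le\frac D6+2Dn\sqrt\delta\le\frac D6+\frac{2D}{13}<\frac D3,$$
which contradicts (6). ∎

## Appendix E: Supplementary Details for Regime (ii)

**Proof of Theorem 3.6(a).** The score has sensitivity $2/n$, and the total privacy cost is $\gamma+\varepsilon_0=\varepsilon$. By Lemmas C.1 and 2.3(2), the selected score has expectation at most $\mathsf R^{\rm coll}_\varepsilon(\mu_{\mathbf E})+O(\eta)$. The expected loss over distinct pairs differs from the score by $O(1/n)$.

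For i.i.d. rows, fixing any channel and decoder shows that $\mathbb E\,\mathsf R^{\rm coll}_\varepsilon(\mu_{\mathbf E})\le\mathsf R^{\rm coll}_\varepsilon(\mu)+1/n$. ∎

**Proof of Theorem 3.6(b).** We turn one run of the mechanism into a local channel whose output is a row index.

*Step 1: a finite alphabet.* Let $P$ project onto the eigenvectors of $\mathbb E_\mu xx^\top$ with eigenvalue above $\eta^2$. Its rank is at most $\eta^{-2}$, and
$$\mathbb E\langle(I-P)x,(I-P)x'\rangle^2\le\eta^2.$$
Round $Px$ to a point $z$ in an $\eta$-net of the unit ball of the range of $P$. Then $\mathbb E|\langle x,x'\rangle-\langle z,z'\rangle|\le3\eta$. The law $p$ of $z$ has at most $\kappa=(3/\eta)^{1/\eta^2}$ atoms.

*Step 2: pinning.* Let $I,i_1,i_2,\dots$ be independent uniform indices. Put $W_s=(\widehat S,(i_r,z_{i_r})_{r\le s})$. In terms of Shannon entropy and mutual information,
$$\mathrm H(z_I\mid I,W_s)-\mathrm H(z_I\mid I,W_{s+1})=\frac1{n^2}\sum_{i,j}\mathrm I(z_i;z_j\mid W_s).$$
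These differences sum to at most $\log\kappa$. One of them is therefore at most $\eta^2$, for some $s<s_0=\lceil\eta^{-2}\log\kappa\rceil$. Fix this $s$, write $W=W_s$, and let $p_i$ be the law of $z_i$ given $W$. Pinsker's inequality and Step 1 give
$$\mathbb E\,\frac1{n^2}\sum_{i,j}\sum_{z,z'}p_i(z)p_j(z')\,\ell(\langle z,z'\rangle,\widehat S_{ij})\le\mathbb E\mathsf L_{\rm coll}+4\eta+\frac1n.\tag{7}$$

*Step 3: a local channel.* Record $i$ is pinned with probability at most $s_0/n$. Hence $z_i\mapsto W$ is $(\varepsilon,\delta')$-DP, with $\delta'=\delta+s_0/n$. By Lemma A.2, the ratio $p_i(z)/p(z)$ can be clipped to an interval $[\lambda_i(W),e^\varepsilon\lambda_i(W)]$, at an expected cost of at most $3\sqrt{\delta'}$ in $L^1(p)$.

Now fix $W$ and regard $i$ as the output, with the uniform base measure on $[n]$. Before clipping, the row indexed by $z$ has mass $n^{-1}\sum_ip_i(z)/p(z)$. The law $n^{-1}\sum_ip_i$ is the conditional mean of the empirical law of $z_1,\dots,z_n$. By Jensen's inequality,
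$$\mathbb E\Big\|\frac1n\sum_ip_i-p\Big\|_1\le\sqrt{\kappa/n}.$$
Lemma A.1 thus gives an $\varepsilon$-local channel $K_W:z\mapsto i$ such that
$$\mathbb E\sum_{z,i}\big|p(z)K_W(i\mid z)-p_i(z)/n\big|\le6\sqrt{\delta'}+\sqrt{\kappa/n}.\tag{8}$$

For each $W$, the channel $x\mapsto z\mapsto i$ with decoder $a(i,j)=\widehat S_{ij}$ has risk at least $\mathsf R^{\rm coll}_\varepsilon(\mu)$. Average over $W$ and use Step 1, (7) and (8):
$$\mathsf R^{\rm coll}_\varepsilon(\mu)\le\mathbb E\mathsf L_{\rm coll}+7\eta+6\sqrt\delta+6\sqrt{s_0/n}+\sqrt{\kappa/n}+1/n.$$
The last three terms are $O(\eta)$ when $n\ge e^{C/\eta^3}$. Rescaling $\eta$ completes the proof. ∎

## References

[1] B. Razeghi and P. Rahimi. ScoreShield: Differentially private release of similarity scores. arXiv:2607.25041, 2026.

[2] V. Cohen-Addad, T. d'Orsi, A. Epasto, V. Mirrokni and P. Zhong. Perturb-and-project: Differentially private similarities and marginals. *ICML*, 2024.

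[3] B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*, 2018.

[4] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 2014.

[5] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[6] A. Gupta, A. Roth and J. Ullman. Iterative constructions and private data release. *TCC*, 2012.

[7] A. Nikolov and H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

[8] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

[9] R. Wu, E. Wang, Z. Zhang and Y.-X. Wang. Private-RAG: Answering multiple queries with LLMs while keeping your data private. arXiv:2511.07637, 2025.

[10] K. Kenthapadi, A. Korolova, I. Mironov and N. Mishra. Privacy via the Johnson–Lindenstrauss transform. *J. Privacy and Confidentiality*, 2013.

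[11] H. Asi, V. Feldman and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.

[12] A. Ghosh, T. Roughgarden and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.*, 2012.

[13] P. Kairouz, S. Oh and P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 2016.

[14] C. Boutsidis, D. Garber, Z. Karnin and E. Liberty. Online principal components analysis. *SODA*, 2015.

[15] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.

[16] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[17] V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. *ICML*, 2021.

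[18] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[19] H. Nguyen, J. Ullman and L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. *ALT*, 2020.

[20] A. Blum, K. Ligett and A. Roth. A learning theory approach to noninteractive database privacy. *J. ACM*, 2013.

[21] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[22] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[23] T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

[24] I. Dumer, M. Pinsker and V. Prelov. On coverings of ellipsoids in Euclidean spaces. *IEEE Trans. Inform. Theory*, 2004.

[25] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

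[26] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[27] C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 1963.
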